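# Planning with Stochastic Action Sets from Bounded Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based methods for MDPs with stochastic action sets assume that the available set is recorded in full, which takes $m$ bits per step when there are $m$ actions. We determine how far these records can be shortened. Each record is capped at $b\le m$ bits and is produced by an arbitrary randomized encoder, chosen in advance without knowledge of the instance. Availabilities may be arbitrarily correlated across actions, and the number of states and the discount factor are fixed. For small $\varepsilon\ge 2^{-m}$ and $L=\ln(1/\varepsilon)$, we show that the worst-case number of records needed to find an $\varepsilon$-optimal policy is $\exp\Theta(\min\{mL/b,\sqrt{mL}\})$. When $b/m\to R\in(0,1)$, $\varepsilon\to0$ and $L=o(m)$, we find the exact exponent: the number is $\varepsilon^{-2\max\{1,(1-p)/p\}+o(1)}$, where $p$ is the transmission probability of the Z-channel of capacity $R$. In this regime, the usual $\varepsilon^{-2+o(1)}$ rate is attainable if and only if $R\ge\log_2(5/4)\approx0.322$ bits per action.

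## 1 Introduction

In ad serving and recommendation, the actions open to an agent change from one request to the next. Boutilier et al. [5] model this with *MDPs with stochastic action sets (SAS-MDPs)*. They show that the availability distribution need not be known or have any structure: sampled action sets suffice for both Q-learning and approximate planning. Among their open problems is the sample complexity of learning, in particular the part due to sampling action sets.

Their methods use the entire available set at each step. This is a substantial requirement, since naming the executed action takes about $\log m$ bits, while naming the available set takes $m$. A system with a limit on record size would store a random subset of the candidates, a Bloom filter, or some other digest. One might hope that a record ten times shorter costs only about ten times as many samples, as it does for many estimation problems.

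We show that this is false for every digest chosen without knowledge of the instance. For a fixed number of states and a fixed discount factor, and in the worst case over correlated availability distributions, we: (a) determine the logarithm of the sample complexity, up to constant factors, for every record length; (b) determine the exact exponent of $1/\varepsilon$ for records of linear length; and (c) give a weaker lower bound that also covers encoders adapted to earlier records.

At any small constant accuracy, the first result says that $b$-bit records require $\exp\Theta(\min\{m/b,\sqrt m\})$ samples. The second locates the point at which shortening begins to hurt. As $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(m)$, records can shrink from $m$ to $m\log_2(5/4)$ bits without changing the exponent, and no smaller fraction of $m$ will do. At every rate, the optimal exponent is attained by deleting available actions at random and describing the survivors with a channel simulation code.

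The algorithms combine known ingredients. Our main contribution is the lower bounds, which must handle arbitrary functions of the available set. We prove them by giving the rewarding actions a *complex* availability probability. A two-point inequality then shows that, as a function of this parameter, the law of any short record grows no faster than the law of a randomly thinned set.

## 2 SAS-MDPs with Bounded Logs

We first define the model and then illustrate the difficulty on a two-state problem.

### 2.1 The Logging Model

A SAS-MDP consists of a *base MDP* and an *availability distribution* $P_s$ for each state $s$. The base MDP has $n\ge2$ states, actions $\{0\}\cup[m]$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. The default action $0$ is always available. At each visit to $s$, the set $A\subseteq[m]$ of other available actions is drawn afresh from $P_s$. Write $Q^V$ for the one-step backup of a value function $V$ in the base MDP. As shown in [5],

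$$(\mathcal TV)(s)=\mathbb E_{A\sim P_s}\max_{k\in A\cup\{0\}}Q^V(s,k)$$

is the Bellman operator of an ordinary $n$-state MDP. Its greedy policy is the decision list that sorts actions by $Q^V$, so it can be executed without knowing $P_s$. A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of $V^*$ at every state.

A *logger* draws a random seed, which determines encoders $f_{s,i}:2^{[m]}\to\{0,1\}^b$ for each state $s$ and each $i\le N$. Given independent samples $A_{s,i}\sim P_s$, it stores the *records* $f_{s,i}(A_{s,i})$. The encoders may depend on $n,m,b,\gamma,\varepsilon$, but not on the base MDP, the distributions $P_s$, or other samples. This models logs collected before the objective is known.

A *planner* receives the seed, the records and the complete base MDP, and outputs a policy. Neither logger nor planner is computationally bounded. Let $N^*(m,b,\varepsilon)$ be the least $N$ for which some logger and planner produce an $\varepsilon$-optimal policy with probability at least $2/3$ on every SAS-MDP. The case $b=m$ is the sampling model (ADS) of [5].

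Throughout, $n$ and $\gamma$ are fixed, and hidden constants may depend on them. We write
$$H=\frac1{1-\gamma},\qquad L=\ln\frac1\varepsilon,\qquad \varepsilon'=\frac{9\varepsilon}{\gamma},$$
and we assume $\varepsilon'\le1/3$.

### 2.2 Example

The following SAS-MDP extends the two-state example of [5]. It has parameters $T\subseteq[m]$ and $r\in[0,1]$.

- At $s_1$, all actions are available and have reward $r$. The default action *stays* at $s_1$, and the others *go* to $s_2$.
- At $s_2$, the available set is drawn from $P$. Every action returns to $s_1$, with reward 1 if it lies in $T$ and 0 otherwise.

Going is better than staying exactly when the *hit probability* $h_T(P)=\Pr_{A\sim P}(A\cap T\ne\emptyset)$ exceeds $r$. The log must therefore support estimates of $h_T(P)$ for a set $T$ that the logger does not know.

The *$p$-thinning* of $A$ retains each element of $A$ independently with probability $p$. Treating a thinning $Y$ as though it were $A$ underestimates the hit probability. For $p=1/2$ the bias is easy to remove, because
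$$\mathbb E\big[2\cdot\mathbf 1[\,|Y\cap T|\text{ is odd}\,]\big]=\mathbf 1[A\cap T\neq\emptyset].\tag{1}$$
For $p<1/2$, removing the bias inflates the variance. The question is whether some other encoding of $A$ avoids this.

### 2.3 Related Work

Boutilier et al. [5] bound the number of fully observed sets needed for planning, and Chen and Zhang [8] give minimax regret bounds for RL with observed action sets. Neither limits the description of a set.

The closest statistical work concerns *lossy population recovery* [10, 17], where coordinates are erased at random. Polyanskiy, Suresh and Wu [18] show that its sample complexity is $\varepsilon^{-2\max\{1,(1-p)/p\}}$, up to logarithmic factors, when each coordinate survives with probability $p$. Related results appear in [9]. This exponent is theirs, as are the complex-analytic ideas behind our Lemmas 3 and 8. Their lower bound concerns one given channel. Ours covers all encoders of a given length, and identifies the value of $p$ that this length buys.

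Estimation from $b$-bit messages has been studied for means and discrete distributions [1, 14]. Gopalan et al. [13] study a different model in which one party holds the whole distribution. For very short records, a bound of the form $2^{\Omega(\sqrt m)-O(b)}$ is to be expected from factorization-norm methods [11, 19]. Such a bound says nothing once $b\gg\sqrt m$. The expression $\exp(m/b)$ also arises in degree–weight trade-offs for polynomials approximating OR [3, 15], which correspond to encoders that read only $b$ coordinates. For set disjointness, advantage $\delta$ requires $\Omega(\delta m)$ bits [6]. This forces an estimator's range to grow linearly in $m/b$, whereas we obtain exponential growth.

Hypercontractivity is a standard tool for one-way communication [12], and complex noise parameters go back to Beckner and Weissler (see [20]). We do not know of an earlier version of our Lemma 6, or of the threshold $\log_2(5/4)$ for this problem.

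## 3 Two Reductions

Planning is closely tied to estimating hit probabilities. We give a reduction in each direction.

### 3.1 From Sketches to Plans

A *$(b,\beta,K)$-sketch*, with $K\ge1$, consists of a seeded $b$-bit encoder and a decoder. Given the seed, the record of $A$, and a set $T$, the decoder outputs $g(T)\in[-K,K]$. We require that
$$\big|\mathbb E\,g(T)-\mathbf 1[A\cap T\ne\emptyset]\big|\le\beta\qquad\text{for all }A,T\subseteq[m].$$

**Lemma 1.** *If a $(b,\beta,K)$-sketch exists with $\beta\le\varepsilon/(8H^3)$, then $N^*(m,b,\varepsilon)=O(K^2\varepsilon^{-2}L^2)$.*

**Proof:** For $V\in[0,H]^n$ and a state $s$, let $T_y=\{k\in[m]:Q^V(s,k)>y\}$. Then
$$(\mathcal TV)(s)=Q^V(s,0)+\int_{Q^V(s,0)}^H h_{T_y}(P_s)\,dy.$$
Replacing $h_{T_y}(P_s)$ by $g(T_y)$ turns one record into an estimate with bias at most $\beta H$ and range at most $2KH$.

Encode the samples with independent seeds. Run $\lceil H\ln(4H^2/\varepsilon)\rceil$ rounds of value iteration from $V=0$. In each round, average the estimate over a fresh batch of $O(K^2\varepsilon^{-2}L)$ records per state, and clip the result to $[0,H]$. By Hoeffding's inequality, with probability at least $2/3$ every backup has error at most $\varepsilon/(4H^2)$. Since $\mathcal T$ is a $\gamma$-contraction, the final iterate then satisfies $\|V-V^*\|_\infty\le\varepsilon/(2H)$. Its greedy policy loses at most $2\gamma H\|V-V^*\|_\infty\le\varepsilon$. ∎

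### 3.2 From Plans to Tests

Write $fP$ for the law of $f(A)$ when $A\sim P$, and let $d_H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is subadditive over products and does not increase under encoding. It also satisfies
$$\mathrm{TV}(P,P')^2\le d_H^2(P,P')\le\sum\frac{(P-P')^2}{P+P'}\le\|P-P'\|_1 .$$

**Lemma 2.** *Let $T$ be a random set, and let $P_T^+,P_T^-$ be distributions with $|h_T(P_T^+)-h_T(P_T^-)|\ge\varepsilon'$ for every $T$ in its support. If $\mathbb E_T\,d_H^2(fP_T^+,fP_T^-)\le\Delta$ for every deterministic $b$-bit encoder $f$, then $N^*(m,b,\varepsilon)\ge1/(9\Delta)$.*

**Proof:** Use the example of Section 2.2, with $r$ midway between the two hit probabilities. Any further states are isolated and have all actions available. If the true hit probability is $h$, then
$$V^*(s_1)=\max\Big\{\frac r{1-\gamma},\frac{r+\gamma h}{1-\gamma^2}\Big\},\qquad Q^*(s_1,\text{go})-Q^*(s_1,\text{stay})=\gamma\big(h-(1-\gamma)V^*(s_1)\big).$$
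The difference has the sign of $h-r$, and its magnitude is at least $\gamma|h-r|/2>2\varepsilon$. An $\varepsilon$-optimal policy must therefore make the better first move with probability above $1/2$, and so it identifies the distribution.

Hence, for every $T$, the two joint laws of seed and records have total variation distance at least $1/3$, and so $d_H^2\ge1/9$. Condition on the seed, apply subadditivity and average over $T$ to get $N\Delta\ge1/9$. ∎

For instance, let $T=\{1\}$, and let $A$ be $\{1\}$ with probability $(1\pm\varepsilon')/2$ and empty otherwise. This gives
$$N^*(m,b,\varepsilon)\ge1/(18\varepsilon'^2).\tag{2}$$

Our harder instances are described by polynomials. For each $T$, with $t=|T|$, we will specify distributions $\Pi_{T,0},\dots,\Pi_{T,t}$ such that $A\cap T$ is a uniform $j$-subset of $T$ under $\Pi_{T,j}$. For a polynomial $D(z)=\sum_{j\le t}D_jz^j$ and a fixed encoder $f$, define the complex measures
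$$\Pi_T[D]=\sum_jD_j\,\Pi_{T,j},\qquad G_T[D]=\sum_jD_j\,f\Pi_{T,j}.$$
The measure $\Pi_T[D]$ has total mass $D(1)$, and it gives mass $D(0)$ to the event $A\cap T=\emptyset$. We write $D^{\rm abs}=\sum_j|D_j|z^j$ and $\|D\|_1=\sum_j|D_j|$.

For any center $c$ and radius $\sigma>0$, the binomial theorem gives
$$\binom tk\,G_T[(z-c)^k]=\operatorname*{avg}_{|\xi|=\sigma}\ \xi^{-k}\,G_T\big[(1+\xi(z-c))^t\big].\tag{3}$$
On the right, each action of $T$ is independently present with weight $\xi$ and absent with weight $1-c\xi$. This product structure lets us analyze an arbitrary encoder one coordinate at a time.

## 4 Planning with Thinned Action Sets

Our sketches transmit a thinning of $A$ and correct for the deletions.

### 4.1 Decoding a Thinned Set

The next lemma is an explicit form of the estimator bound in [18].

**Lemma 3.** *Let $0<p<1/2$, $a=(1-p)/p$ and $0<\beta<1$. There is a real function $\psi$ with $|\psi|\le\beta^{1-a}/(a-1)$ such that $|\mathbb E\,\psi(\mathrm{Bin}(j,p))-\mathbf 1[j=0]|\le\beta$ for all $j\ge0$.*

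**Proof:** Let $z(\zeta)=(\zeta-1)/(\zeta+1)$ and $\omega(\zeta)=2\beta^{1-\zeta}/(\zeta^2-1)$. On the strip $0\le\operatorname{Re}\zeta\le a$ we have $|z|\le1$, and $\omega$ decays quadratically. The only possible pole of $z^j\omega$ there is $\zeta=1$, with residue $\mathbf 1[j=0]$. Therefore
$$\frac1{2\pi}\int_{\mathbb R}(z^j\omega)(a+\mathrm iy)\,dy-\mathbf 1[j=0]=\frac1{2\pi}\int_{\mathbb R}(z^j\omega)(\mathrm iy)\,dy .$$
The right side has modulus at most $\frac\beta\pi\int\frac{dy}{1+y^2}=\beta$.

On the line $\operatorname{Re}\zeta=a$, the number $w=(z-1+p)/p=(\zeta+1-2/p)/(\zeta+1)$ has modulus 1, and $\mathbb E\,w^{\mathrm{Bin}(j,p)}=z^j$. So we may take
$$\psi(k)=\operatorname{Re}\frac1{2\pi}\int_{\mathbb R}(w^k\omega)(a+\mathrm iy)\,dy.$$
The bound on $|\psi|$ follows from $|\zeta^2-1|\ge(a-1)^2+y^2$. ∎

Given a $p$-thinning $Y$, the decoder outputs $g(T)=1-\psi(|Y\cap T|)$. Its bias is at most $\beta$, and it is bounded by
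$$K=1+\beta^{1-a}/(a-1).\tag{4}$$

### 4.2 Encoding a Thinned Set

Thinning sends each availability bit through a Z-channel, whose capacity is
$$C(p)=\log_2\big(1+p(1-p)^{(1-p)/p}\big).$$
This function increases continuously and strictly from 0 to 1 on $(0,1)$, and $C(1/2)=\log_2(5/4)$. Put $I=C(p)\ln2$ and $q=(1-p)^{(1-p)/p}e^{-I}$. Substitution gives
$$\ln\frac1{1-qp}=I,\qquad p\ln\frac1q+(1-p)\ln\frac{1-p}{1-qp}=I.\tag{5}$$
The following is a case of the reverse Shannon theorem [2].

**Lemma 4.** *Fix $p\in(0,1)$ and $R>C(p)$. There is a seeded $\lfloor Rm\rfloor$-bit encoder such that, for every $A$, the seed and record determine a set whose law is within total variation distance $e^{-\Omega(m)}$ of the $p$-thinning of $A$.*

**Proof:** Let $W_A$ be the law of the thinning. Let $\mu$ include each action independently with probability $qp$, and set $3\kappa=R\ln2-I$. For $Y\sim W_A$, the quantity $\ln(W_A(Y)/\mu(Y))$ is a sum of $m$ independent bounded terms. By (5), each term has mean $I$, whether or not its action lies in $A$. Hoeffding's inequality shows that
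$$\alpha(Y):=e^{-m(I+\kappa)}\,W_A(Y)/\mu(Y)\le1$$
except with $W_A$-probability $e^{-\Omega(m)}$.

The seed lists $2^{\lfloor Rm\rfloor}$ independent draws from $\mu$. The encoder accepts a draw $Y$ with probability $\alpha(Y)\mathbf 1[\alpha(Y)\le1]$, and records the first accepted index (or index 1 if there is none). An accepted draw has law $W_A$ conditioned on $\alpha\le1$. For large $m$, each draw is accepted with probability at least $\frac12e^{-m(I+\kappa)}$. So all draws are rejected with probability at most $\exp(-e^{2\kappa m}/4)$. ∎

## 5 The Complexity of Bounded Logs

We now determine the sample complexity for every record length.

**Theorem 1.** *Fix $n\ge2$ and $\gamma\in(0,1)$. There is $\varepsilon_0>0$ such that, for all $1\le b\le m$ and $2^{-m}\le\varepsilon\le\varepsilon_0$,*
$$\ln N^*(m,b,\varepsilon)=\Theta\Big(\min\Big\{\frac{mL}b,\ \sqrt{mL}\Big\}\Big).$$

The lower bound uses two published results.

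- **Hypercontractivity** [4]. For $g:\{\pm1\}^d\to\mathbb C$ and $\theta\in[0,1]$, we have $\sum_S\theta^{|S|}|\hat g(S)|^2\le(\mathbb E|g|^{1+\theta})^{2/(1+\theta)}$. The complex case follows from the real one because the noise operator is positive.
- **Approximate degree of OR** [7, 21], sharpening [16]. There is $c_0>0$ such that, for $2^{-J}\le\varepsilon'\le1/3$, every real polynomial within $\varepsilon'$ of $\mathbf 1[j=0]$ on $\{0,\dots,J\}$ has degree at least $c_0\sqrt{J\log_2(1/\varepsilon')}$.

### 5.1 Paired Actions

Group the actions into $\lfloor m/2\rfloor$ pairs. A leftover action is never available. Independently for each pair, $T$ contains neither action with probability $1/2$, and otherwise contains one of the two, chosen uniformly.

Under $\Pi_{T,j}$, exactly one action of each pair is available. Among the $t$ pairs that meet $T$, the action in $T$ is the available one in exactly $j$ uniformly chosen pairs. Pairs disjoint from $T$ are decided by independent fair coins.

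**Lemma 5.** *For every $b$-bit encoder and every complex $\xi$ with $0<|\xi|\le1/8$,*
$$\mathbb E_T\big\|G_T[(1+\xi(z-1))^t]\big\|_1\le2^{8b|\xi|}.$$

**Proof:** Let $\theta=8|\xi|$ and $\rho=1+\theta$. For $y\in\mathbb C$ and $x\ge0$, define
$$\varphi(y)=\tfrac12\big(|1+y|^\rho+|1-y|^\rho\big)-1,\qquad\chi(x)=(1+x)^{\rho/2}-1 .$$
Then
$$\theta\chi(|y|^2)\le\chi(\theta|y|^2)\le\varphi(y)\le\chi(|y|^2).$$
The middle inequality is hypercontractivity with $d=1$, and the outer two follow from concavity of $x^{\rho/2}$.

Write $(1-2\xi)y=(1-2|\xi|)y+2|\xi|y'$, where $y'=(1-\xi/|\xi|)y$ has modulus at most $2|y|$. Since $\varphi$ is convex and nonnegative, and $\chi(4x)\le4\chi(x)$,
$$\varphi((1-2\xi)y)\le\varphi(y)+8|\xi|\,\chi(|y|^2)\le2\varphi(y).$$
With $u_0=1+y$ and $u_1=1-y$, this is equivalent to
$$\tfrac12\Big|\frac{u_0+u_1}2\Big|^\rho+\tfrac14|(1-\xi)u_0+\xi u_1|^\rho+\tfrac14|(1-\xi)u_1+\xi u_0|^\rho\le\tfrac12|u_0|^\rho+\tfrac12|u_1|^\rho.\tag{6}$$
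By homogeneity and continuity, (6) holds for all $u_0,u_1\in\mathbb C$.

Let $U_T$ be the measure in the lemma, and fix a record $M$. The number $U_T(M)$ is obtained from the function $\mathbf 1[f(A)=M]$ by summing out one pair at a time. Each step forms one of the three combinations on the left of (6), according to how $T$ meets that pair. Applying (6) to the pairs in turn gives $\mathbb E_T|U_T(M)|^\rho\le\alpha_M$, where $\alpha_M$ is the probability of $M$ when all pairs are decided by fair coins. By Jensen's and Hölder's inequalities,
$$\mathbb E_T\|U_T\|_1\le\sum_M\alpha_M^{1/\rho}\le2^{b(1-1/\rho)}\le2^{b\theta}.\qquad∎$$

### 5.2 Proof of Theorem 1

*Lower bound.* Let $L'=\log_2(1/\varepsilon')$ and $X=\min\{mL'/b,\sqrt{mL'}\}$. For small $\varepsilon_0$ we have $L'=\Theta(L)$, $m\ge5$ and, by (2), $\ln N^*\ge L\ge\ln72$. Put
$$c_1=\min\{1/80,(c_0/160)^2\},\qquad J=\lfloor c_1X^2/L'\rfloor .$$
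If $J<L'$, then $X=O(L)$ and we are done. So assume $J\ge L'$.

Let $d=\lceil c_0\sqrt{JL'}\rceil$. By the degree bound and LP duality, there is a real vector $(D_0,\dots,D_J)$ with $\|D\|_1=1$ and $D_0>\varepsilon'$ that is orthogonal to every polynomial in $j$ of degree less than $d$. Expanding its generating polynomial about 1 gives
$$D(z)=\sum_{k=d}^Jd_k(z-1)^k,\qquad|d_k|=\Big|\sum_jD_j\binom jk\Big|\le\binom Jk .$$

Condition $T$ on $t\ge m/5$, an event of probability at least $1/2$, and write $\mathbb E'$ for the conditional expectation. Since $D(1)=0$ and $J\le m/80$, the measures $P_T^\pm=\Pi_T[D^{\rm abs}\pm D]$ are probability distributions. Their hit probabilities differ by $2D_0>\varepsilon'$.

Apply (3) with $c=1$ and $\sigma=10J/m\le1/8$. By Lemma 5 and the bound $\binom Jk/\binom tk\le(5J/m)^k$,
$$\mathbb E'\|G_T[D]\|_1\le2\cdot2^{8b\sigma}\sum_{k\ge d}\Big(\frac{5J}{m\sigma}\Big)^k=4\cdot2^{80bJ/m-d}.$$
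Since $J\le c_1L'm^2/b^2$, we have $80bJ/m\le80\sqrt{c_1JL'}\le d/2$. Thus $\mathbb E'd_H^2(fP_T^+,fP_T^-)\le8\cdot2^{-d/2}$, and Lemma 2 gives $N^*\ge2^{d/2}/72$. As $d=\Omega(X)$ and $N^*\ge72$, it follows that $\ln N^*=\Omega(X)$.

*Upper bound.* Let $\beta=\varepsilon/(16H^3)$, $\lambda=\log_2(1/\beta)$ and $b_0=\min\{m,\lceil\sqrt{7m\lambda}\rceil\}$. Since $L\le m$, we have $b_0=\Theta(\sqrt{mL})$ and $L=O(X)$. By Lemma 1, it suffices to give a $(b,2\beta,K)$-sketch with $\ln K=O(mL/\max\{b,b_0\})$.

If $b=m$, record $A$ itself.

If $b_0\le b<m$, let the seed choose a set $S$ containing each action independently with probability $p=b/(6m)$. When $|S|\le b$, record $A\cap S$ and decode as in Section 4.1. Otherwise output 0. By (4), we may take $K=\beta^{-1/p}=2^{6m\lambda/b}$. Moreover $\Pr(|S|>b)\le\binom mbp^b\le2^{-b}$, so the truncation adds bias at most $K2^{-b}$. This is at most $\beta$, because $b^2\ge7m\lambda$.

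If $b<b_0$, let the seed contain a uniform guess of the $b_0$-bit record, and store one bit saying whether the guess is right. Output $2^{b_0}$ times the decoded value if it is, and 0 otherwise. This preserves the mean and adds $O(b_0)$ to $\ln K$. ∎

## 6 The Exact Exponent for Linear-Size Records

When $b=\Theta(m)$, Theorem 1 says that $N^*$ is polynomial in $1/\varepsilon$. We now find the degree.

**Theorem 2.** *Fix $n\ge2$, $\gamma\in(0,1)$ and $R\in(0,1)$, and let $p_R$ solve $C(p_R)=R$. If $\varepsilon\to0$, $L=o(m)$ and $b/m\to R$, then*
$$\frac{\ln N^*(m,b,\varepsilon)}{L}\ \longrightarrow\ 2\max\Big\{1,\frac{1-p_R}{p_R}\Big\}.$$
*In particular, the limit equals 2 if and only if $R\ge\log_2(5/4)$.*

For the upper bound, fix $p<\min\{p_R,1/2\}$ and combine Lemmas 3 and 4 with $\beta=\varepsilon/(16H^3)$. The simulation error adds bias $Ke^{-\Omega(m)}$, which is eventually below $\beta$ because $L=o(m)$. Lemma 1 and (4) give $N^*=O(\varepsilon^{-2(1-p)/p}L^2)$. Now let $p$ increase to $\min\{p_R,1/2\}$.

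For $p_R\ge1/2$, the lower bound is (2). For the rest of this section, assume $p_R<1/2$ and fix $p\in(p_R,1/2)$. Let $I$ and $q$ be as in (5), and put
$$c=1-p,\qquad a=(1-p)/p,\qquad q_0=1-q,\qquad q_1=q.$$
For large $m$ we have $2^b\le e^{Im}$. It suffices to prove $\liminf(\ln N^*)/L\ge2a$, and then let $p$ decrease to $p_R$.

### 6.1 A Two-Point Inequality

An $\ell_1$ bound such as Lemma 5 would lose a factor of two in the exponent. We therefore track a complex measure together with a positive reference measure. Call $(u,v)\in\mathbb C\times[0,\infty)$ *admissible* if $v=0$ implies $u=0$, and define
$$\Psi_\theta(u,v)=|u|^2v^{\theta-1},\qquad\Psi_\theta(0,0)=0 .$$
At $\theta=0$ this is the summand of a $\chi^2$ divergence. The extra factor $v^\theta$ accounts for the number of possible records.

**Lemma 6.** *There is $\Lambda=\Lambda(p)>0$ with the following property. For every $\kappa>0$ there are $\tau,\sigma_*\in(0,1/2)$ such that, for every complex $\xi$ with $0<\sigma:=|\xi|\le\sigma_*$, there are $0\le\theta\le\min\{1/2,4\Lambda\tau\sigma\}$ and $r_0,r_1\ge0$ satisfying*
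$$r_0+r_1+\theta I\le1+2(p+\kappa)\tau\sigma\tag{7}$$
*and, for all admissible $(u_0,v_0)$ and $(u_1,v_1)$,*
$$\begin{aligned}&(1-\tau)\,\Psi_\theta(q_0u_0+q_1u_1,\ q_0v_0+q_1v_1)\\&\quad+\tau\,\Psi_\theta\big((1-c\xi)u_0+\xi u_1,\ (1-\sigma)v_0+\sigma v_1\big)\ \le\ r_0\Psi_\theta(u_0,v_0)+r_1\Psi_\theta(u_1,v_1).\end{aligned}\tag{8}$$

The proof is in Appendix A.

Given $\kappa$, let $T$ contain each action independently with probability $\tau$. Under $\Pi_{T,j}$, a uniform $j$-subset of $T$ is available, and each action outside $T$ is independently available with probability $q$. For a fixed encoder, put
$$U_{T,\xi}=G_T[(1+\xi(z-c))^t],\qquad V_{T,\sigma}=G_T[(1-\sigma+\sigma z)^t].$$

**Lemma 7.** *If $2^b\le e^{Im}$, and $\xi,\sigma,\theta$ are as in Lemma 6, then every $b$-bit encoder satisfies*
$$2^{b\theta}\ \mathbb E_T\sum_M\Psi_\theta\big(U_{T,\xi}(M),V_{T,\sigma}(M)\big)\le e^{2(p+\kappa)\tau\sigma m}.$$

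**Proof:** Identify sets with vectors $x\in\{0,1\}^m$. Fix $M$, and start with $u(x)=v(x)=\mathbf 1[f(x)=M]$. Sum out the coordinates one at a time, using the first pair of combinations in (8) for a coordinate outside $T$ and the second for a coordinate in $T$. Admissibility is preserved, and the process ends at $(U_{T,\xi}(M),V_{T,\sigma}(M))$. Applying (8) at each step gives
$$\mathbb E_T\,\Psi_\theta\big(U_{T,\xi}(M),V_{T,\sigma}(M)\big)\le\sum_{x:f(x)=M}\ \prod_{i=1}^mr_{x_i}.$$
The right sides sum over $M$ to $(r_0+r_1)^m\le e^{m(r_0+r_1-1)}$. The claim now follows from (7). ∎

### 6.2 The Hard Instances

We use a polynomial version of the extremal function in [18].

**Lemma 8.** *For every $\eta\in(0,1)$ there are $\kappa>0$ with $p+3\kappa\le1/2$ and a real polynomial $F$ such that $F(0)=1/e$, $|F(z)|\le1$ for $|z|\le1$, and $|F(z)|\le e^{-(a-\eta)}$ for $|z-c|\le p+3\kappa$.*

**Proof:** For $0<\rho<1$, the function $\Phi(z)=\exp\big(-\frac{1+\rho z}{1-\rho z}\big)$ is analytic for $|z|<1/\rho$. It has $\Phi(0)=1/e$ and modulus strictly below 1 on the closed unit disc.

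If $|z-c|\le p$, then $w=\rho z$ satisfies $|w-(1-\tilde p)|\le\tilde p$, where $\tilde p=\rho p+(1-\rho)/2$. For $w\ne1$ in that disc, $\operatorname{Re}\frac{1+w}{1-w}\ge(1-\tilde p)/\tilde p$. So for $\rho$ close to 1 we have $|\Phi(z)|<e^{-(a-\eta)}$ whenever $|z-c|\le p$.

A Taylor polynomial of $\Phi$ of high enough degree inherits both strict bounds. By continuity, the second bound holds on a slightly larger disc. ∎

**Proof of the lower bound in Theorem 2.** Fix $\eta\in(0,1)$. Take $\kappa,F$ from Lemma 8, and then $\tau,\sigma_*$ from Lemma 6. None of these depends on $m$ or $\varepsilon$. Set
$$\ell=\lfloor(1-\eta)L\rfloor,\qquad J=1+\ell\deg F,\qquad D(z)=\frac{(1-z)F(z)^\ell}{2\sqrt{J+1}} .$$
Then $J=O(L)=o(m)$ and $D(1)=0$. Parseval's identity and Cauchy–Schwarz give $\|D\|_1\le1$. Also $D(0)\ge\varepsilon^{1-\eta}/(2\sqrt{J+1})$, which eventually exceeds $\varepsilon'$.

Condition $T$ on $t\ge t_0:=\lfloor\tau m\rfloor$, an event of probability at least $1/2$, and write $\mathbb E'$ for the conditional expectation. For $0\le k\le J$, let
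$$\sigma_k=\frac{k+1}{(p+2\kappa)\tau m}.$$
Eventually $J<t_0$ and every $\sigma_k\le\sigma_*$. Define
$$B_t(z)=\frac{D^{\rm abs}(z)}{2\|D\|_1}+\frac1{2(J+1)}\sum_{k=0}^J(1-\sigma_k+\sigma_kz)^t,\qquad P_T^\pm=\Pi_T[B_t\pm D/2].$$
These are probability distributions, and their hit probabilities differ by $D(0)\ge\varepsilon'$.

Fix an encoder $f$, and let $W_T=G_T[B_t]$. Pointwise,
$$W_T\ge\tfrac12|G_T[D]|,\qquad W_T\ge\frac{V_{T,\sigma_k}}{2(J+1)}.\tag{9}$$
Let $\delta=e^{-\kappa m/(2\Lambda)}$, and call a record $M$ *common* for $T$ if $W_T(M)\ge\delta2^{-b}$. For a family $Z=(Z_T)$ of complex measures on records, define a seminorm by
$$\|Z\|^2=\mathbb E'\sum_{M\text{ common for }T}\frac{|Z_T(M)|^2}{W_T(M)} .$$
The other records have total $W_T$-mass at most $\delta$. The first inequality in (9) therefore gives
$$\mathbb E'd_H^2(fP_T^+,fP_T^-)\le\mathbb E'\sum_M\frac{G_T[D](M)^2}{2W_T(M)}\le\tfrac12\|G[D]\|^2+2\delta.\tag{10}$$

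Let $|\xi|=\sigma_k$, and take the corresponding $\theta$ from Lemma 6. On common records, the second inequality in (9) gives
$$\frac{|U_{T,\xi}|^2}{W_T}=|U_{T,\xi}|^2\,W_T^{\theta-1}\,W_T^{-\theta}\le2(J+1)\,(2^b/\delta)^\theta\,\Psi_\theta(U_{T,\xi},V_{T,\sigma_k}).$$
We have $\delta^{-\theta}\le e^{2\kappa\tau\sigma_km}$, and conditioning on $t\ge t_0$ costs at most a factor of 2. So Lemma 7 yields
$$\|U_\xi\|^2\le4(J+1)\,e^{2(p+2\kappa)\tau\sigma_km}=4(J+1)\,e^{2(k+1)} .$$

Now apply (3), using $\binom tk\ge(t_0-J)^k/k!$ and $k!\,e^k\le(k+1)^{k+1}$. For large $m$ and all $k\le J$,
$$\|G[(z-c)^k]\|\le2e(J+1)^{3/2}\Big(\frac{(p+2\kappa)\tau m}{t_0-J}\Big)^k\le2e(J+1)^{3/2}(p+3\kappa)^k .$$
Write $D=\sum_{k\le J}d_k(z-c)^k$. Cauchy's estimate and Lemma 8 give $|d_k|\le(p+3\kappa)^{-k}e^{-(a-\eta)\ell}$. By the triangle inequality,
$$\|G[D]\|\le2e(J+1)^{5/2}e^{-(a-\eta)\ell}.$$

Substitute this in (10). Since $J=O(L)$, $\delta=e^{-\Omega(m)}$ and $L=o(m)$, Lemma 2 gives
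$$\liminf\frac{\ln N^*}L\ge2(a-\eta)(1-\eta).$$
Letting $\eta\to0$ completes the proof. ∎

The threshold can also be stated for one-way estimation of set disjointness, without reference to MDPs.

**Corollary 1.** *For fixed $R>\log_2(5/4)$ there are $(\lfloor Rm\rfloor,e^{-\Omega(m)},2)$-sketches. For fixed $0<R<\log_2(5/4)$ there is no family of $(\lfloor Rm\rfloor,o(1),O(1))$-sketches.*

**Proof:** The first claim follows from (1) and Lemma 4. For the second, Lemma 1 with $\varepsilon=\max\{8H^3\beta,1/m\}$ would give $N^*=O(\varepsilon^{-2}L^2)$, contradicting Theorem 2. ∎

## 7 Adaptive Loggers

Theorems 1 and 2 concern encoders chosen in advance. An *adaptive* logger may choose each encoder using the seed and all earlier records, though still without knowing the instance. A simpler argument, in the style of [12], gives a weaker bound for such loggers.

**Theorem 3.** *Let $t=\lfloor\log_2(1/\varepsilon')\rfloor$, and suppose $1\le t\le b\le m$. To find an $\varepsilon$-optimal policy with probability $2/3$ on every SAS-MDP, any adaptive logger and planner need $N\ge\frac29\big(\frac m{4b}\big)^t$.*

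**Proof:** Let $P^0$ be uniform on $2^{[m]}$, and let $T$ be a uniform $t$-subset. Let $P_T^\pm$ have density $1\pm\frac12(-1)^{|A\cap T|}$ with respect to $P^0$. The hit probabilities differ by $2^{-t}\ge\varepsilon'$.

For an encoder $f$ and a record $M$ in its range, put $\alpha_M=P^0(f=M)$ and $y_{M,T}=\mathbb E_{P^0}[(-1)^{|A\cap T|}\mid f=M]$. Since $\sum_M\alpha_My_{M,T}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathrm{KL}(fP^0\,\|\,fP_T^\pm)\le\tfrac14\sum_M\alpha_My_{M,T}^2 .$$
Hypercontractivity for $\mathbf 1[f=M]$, with $\theta=t/(2b)$, gives $\sum_Ty_{M,T}^2\le\theta^{-t}\alpha_M^{-2\theta}$. Also $\sum_M\alpha_M^{1-2\theta}\le2^{2\theta b}=2^t$ and $\binom mt\ge(m/t)^t$. So the divergence, averaged over $T$, is at most $\frac14(4b/m)^t$.

Under $P^0$, the history of records is independent of $T$. By the chain rule, the average divergence of the whole log is therefore at most $\frac N4(4b/m)^t$. As in Lemma 2, the laws of the log under $P_T^+$ and $P_T^-$ must have total variation distance at least $1/3$. The triangle, Pinsker and Jensen inequalities give $\frac13\le2\sqrt{\frac N8(4b/m)^t}$, which is the claim. ∎

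In particular, at accuracy $\varepsilon=1/m$, even adaptive loggers need $b=\Omega(m)$ for the sample size to be polynomial in $m$.

## 8 Concluding Remarks

We have measured how far the full-observation assumption of [5] can be relaxed when records are capped in length and encoders are fixed in advance. In the regime of Theorem 2, about two thirds of each record can be removed without changing the exponent of $1/\varepsilon$. Beyond that point the exponent rises, and it grows in proportion to $m/b$.

The lower bounds of Theorems 1 and 2 also apply to batch learning from trajectories, including batch Q-learning, when the behavior policy is stationary and chosen independently of the instance. The executed action adds only $\lceil\log_2(m+1)\rceil$ bits to a record, which changes neither bound. In our examples, the reward and the next state are then determined by the base MDP.

The cap on each record matters. If only the *average* length is limited to $b$, one can store the full set at one visit in every $\lceil m/b\rceil$, and $O((m/b)\varepsilon^{-2}L^2)$ visits suffice by Lemma 1. In the worst case, it is therefore exponentially better to drop whole records than to shorten all of them.

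Several questions remain. We have not determined the sample complexity for adaptive loggers, or its dependence on the horizon. The encoder of Lemma 4 takes exponential time, and an efficient one with the same rate and error would be useful. It would also be interesting to identify structured availability models, beyond independent actions, for which short records suffice.

## References

[1] J. Acharya, C. Canonne, and H. Tyagi. Distributed simulation and distributed inference. arXiv:1804.06952, 2018.

[2] C. Bennett, P. Shor, J. Smolin, and A. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Transactions on Information Theory*, 48(10), 2002.

[3] A. Bogdanov and C. Williamson. Approximate bounded indistinguishability. In *ICALP*, 2017.

[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2), 1970.

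[5] C. Boutilier, A. Cohen, A. Daniely, A. Hassidim, Y. Mansour, O. Meshi, M. Mladenov, and D. Schuurmans. Planning and learning with stochastic action sets. arXiv:1805.02363, 2018.

[6] M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *STOC*, 2013.

[7] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

[8] Z. Chen and Z. Zhang. Tighter regret bounds for contextual action-set reinforcement learning. arXiv:2605.15692, 2026.

[9] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 16, 2020.

[10] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

[11] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[12] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*, 2007.

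[13] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

[14] Y. Han, A. Özgür, and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. arXiv:1802.08417, 2018.

[15] X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory*, 14(1), 2022.

[16] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16(4), 1996.

[17] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

[18] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017. arXiv:1702.05574.

[19] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1), 2003.

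[20] F. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *Journal of Functional Analysis*, 32(1), 1979.

[21] R. de Wolf. A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions. arXiv:0802.1816, 2008.

## Appendix A: Proof of Lemma 6

### A.1 The Constants

Let
$$v_0^\circ=\frac1{1-qp},\qquad v_1^\circ=\frac{1-p}{1-qp},\qquad\Lambda=\frac1{q\ln\big(1/(qv_1^\circ)\big)},\qquad\lambda_x=-\Lambda q_x\ln v_x^\circ\quad(x=0,1).$$
Since $q_0v_0^\circ+q_1v_1^\circ=1$, we have $\Lambda>0$.

For $v_0,v_1\ge0$ with $q_0v_0+q_1v_1=1$, define $\operatorname{Ent}(v)=\sum_xq_xv_x\ln v_x$. Then
$$\Lambda\operatorname{Ent}(v)+\lambda_0v_0+\lambda_1v_1\ \ge\ v_1\,\mathbf 1[v_0=0].\tag{11}$$
Indeed, the left side is $\Lambda$ times the KL divergence of $(q_xv_x)_x$ from $(q_xv_x^\circ)_x$, so it is nonnegative. When $v_0=0$, it equals $1/q=v_1$ by the choice of $\Lambda$.

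The two identities in (5), used in turn, give
$$\Lambda I+\lambda_0+\lambda_1=\Lambda q\,(I-\ln v_1^\circ)=\Lambda qp\ln\frac1{qv_1^\circ}=p.\tag{12}$$

Given $\tau$ and $\xi$, with $\sigma=|\xi|$, set
$$\nu=2\Big(1-\frac{\operatorname{Re}\xi}\sigma\Big)\in[0,4],\qquad E=\frac{|1-c\xi|^2}{1-\sigma},\qquad\theta=\Lambda\tau\sigma\nu,$$
and
$$\begin{aligned}r_0&=(1-\tau)q_0+\tau E+\tau\sigma\big(\nu\lambda_0+\kappa/2\big),\\ r_1&=(1-\tau)q_1+\tau\sigma+\tau\sigma\big(\nu(\lambda_1-1)+\kappa/2\big).\end{aligned}$$
We have $E=1+\sigma(1-2c+c\nu)+O(\sigma^2)$. Together with (12), this gives
$$r_0+r_1+\theta I=1+\tau\sigma(2p+\kappa)+O(\tau\sigma^2).$$
So (7), $\theta\le1/2$ and $r_0,r_1\ge0$ all hold once $\tau$ and $\sigma$ are small enough.

### A.2 The Inequality

We claim that (8) holds with $\tau=\sigma_*=1/i$ for all large integers $i$. Suppose not. Then there is a sequence of violations along which $\tau,\sigma\to0$, and hence $\theta\to0$. We suppress the sequence index.

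Both sides of (8) are homogeneous, of equal degrees, in $u$ and in $v$ separately. A violation has $u\ne0$. Writing $\Psi_x=\Psi_\theta(u_x,v_x)$, we may therefore normalize so that
$$q_0v_0+q_1v_1=1,\qquad q_0\Psi_0+q_1\Psi_1=1 .$$
Let $\Psi_\xi$ be the value of $\Psi_\theta$ in the second term of (8), and define
$$\Gamma=1-|q_0u_0+q_1u_1|^2,\qquad\Gamma'=E\Psi_0+\sigma\Psi_1-\Psi_\xi .$$
After division by $\tau\sigma$, the violation reads
$$\frac{(1-\tau)\Gamma}{\tau\sigma}+\frac{\Gamma'}\sigma+\nu\big(\lambda_0\Psi_0+(\lambda_1-1)\Psi_1\big)+\frac\kappa2(\Psi_0+\Psi_1)<0.\tag{13}$$

*Both gaps are nonnegative.* For positive weights $w_x$ summing to 1 and admissible pairs $(u'_x,v_x)$, the Cauchy–Schwarz and Jensen inequalities give
$$\Big|\sum_xw_xu_x'\Big|^2\le\Big(\sum_xw_x\Psi_\theta(u'_x,v_x)\Big)\sum_xw_xv_x^{1-\theta}\le\Big(\sum_xw_x\Psi_\theta(u'_x,v_x)\Big)\Big(\sum_xw_xv_x\Big)^{1-\theta}.$$
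Taking $w=(1-\sigma,\sigma)$ and $u'=\big(\frac{1-c\xi}{1-\sigma}u_0,\frac\xi\sigma u_1\big)$ shows that $\Gamma'\ge0$. Taking $w=(q_0,q_1)$ and $u'=u$ shows that $\Gamma\ge0$, and more precisely that
$$\Gamma\ge1-\sum_xq_xv_x^{1-\theta}\ge\theta\operatorname{Ent}(v)-O(\theta^2).\tag{14}$$
The error term is uniform, because $v^{1-\vartheta}\ln^2v$ is bounded for $0<v\le\max_x1/q_x$ and $0\le\vartheta\le1/2$.

*Passing to a limit.* Write $u_x=z_xv_x^{(1-\theta)/2}$ with $|z_x|^2=\Psi_x$. The quantities $v_x$, $z_x$ and $\nu$ are bounded, so along a subsequence they converge to limits $v_x^*$, $z_x^*$ and $\nu^*$.

The last two terms of (13) are bounded and $\Gamma'\ge0$, so $\Gamma=O(\tau\sigma)\to0$. Hence
$$\Big|\sum_xq_xz_x^*\sqrt{v_x^*}\Big|=1,\qquad\sum_xq_x|z_x^*|^2=\sum_xq_xv_x^*=1 .$$
Equality in Cauchy–Schwarz forces $z_x^*=\alpha\sqrt{v_x^*}$ for some $\alpha$ with $|\alpha|=1$. Thus $\Psi_x\to v_x^*$ and $u_x\to\alpha v_x^*$.

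*The first gap.* By (14) and $\theta=\Lambda\tau\sigma\nu$,
$$\liminf\frac{(1-\tau)\Gamma}{\tau\sigma}\ge\nu^*\Lambda\operatorname{Ent}(v^*).$$

*The second gap.* Suppose $v_0^*>0$. Then $u_1/u_0$ and $v_1/v_0$ both tend to $y=v_1^*/v_0^*$, and
$$\frac{\Psi_\xi}{\Psi_0}=\Big|1-c\xi+\xi\frac{u_1}{u_0}\Big|^2\Big(1-\sigma+\sigma\frac{v_1}{v_0}\Big)^{\theta-1}=1+2(y-c)\operatorname{Re}\xi+\sigma(1-y)+o(\sigma).$$
Since $E=1+\sigma-2c\operatorname{Re}\xi+o(\sigma)$, we get $E\Psi_0-\Psi_\xi=\sigma(\nu-1)y\Psi_0+o(\sigma)$. It follows that $\Gamma'/\sigma\to\nu^*v_1^*$. If instead $v_0^*=0$, we use only $\Gamma'\ge0$. In both cases,
$$\liminf\frac{\Gamma'}\sigma\ge\nu^*v_1^*\,\mathbf 1[v_0^*>0].$$

*Conclusion.* Since $v_0^*+v_1^*\ge1$, the lower limit of the left side of (13) is at least
$$\nu^*\Big(\Lambda\operatorname{Ent}(v^*)+\lambda_0v_0^*+\lambda_1v_1^*-v_1^*\,\mathbf 1[v_0^*=0]\Big)+\frac\kappa2 .$$
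By (11), this is at least $\kappa/2>0$, which contradicts (13). ∎
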